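# How many weakly forced oscillators can one waveform entrain? An energy bound on all locking intervals and the broadband optimum for a sinusoidal phase response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncoupled phase oscillators that share a phase response curve (PRC) and are driven by an amplitude-modulated high-frequency force of fixed power and peak amplitude. We ask what fraction of them can be entrained by an envelope with a long period. For every periodically forced equation $\dot\phi=\delta+H(\phi,t)$, with $H$ and its first two phase derivatives bounded but not necessarily small, we prove that the widths of the locking intervals obey $\sum q^2W_{n/q}^2\le\pi^2\langle H_\phi^2\rangle$. We then take the weak-force limit, followed by the limit in which the frequency spread and the period grow in proportion. For a sinusoidal PRC the maximal entrained fraction is found exactly, for every frequency density. For a uniform density it is $(2/\pi)\arccos e^{-E}$, where $E$ measures the stimulus energy per period and per unit bandwidth. It is attained by a frequency-swept bang-bang envelope. For any nonconstant $C^2$ PRC, the optimum is found within an explicit factor that depends only on the PRC.

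## I. Introduction

A periodic force entrains an oscillator when it makes the oscillator's motion repeat with the period of the force. In many applications one signal must act on a whole population with scattered natural frequencies, while its power and amplitude are limited. Electrical brain stimulation is an example [1].

The waveform that gives the widest single locking interval is known for weak forces under power and amplitude constraints [2,3], and for subharmonic locking [4]. Using the phase reduction of Ref. [5], Novičenko and Ratas [6] solved this problem for an amplitude-modulated high-frequency (AMHF) force. Their aim was to entrain as many neurons as possible. They found a bang-bang envelope and an inversion symmetry between low and high powers.

A single locking interval, however well designed, holds only a small part of a broad population. A modulated force opens many intervals [7,8], and a frequency sweep can capture oscillators into resonance [9]. This raises the question of how large a fraction the best possible waveform can entrain. The widths cannot be added perturbatively, because the intervals interact as soon as they fill a finite part of the frequency axis.

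We answer this question with three results.

1. One energy bound controls all locking intervals of a phase equation together, at any forcing strength (Theorem 1).
2. For a sinusoidal PRC, in the weak-force and broadband limit, we characterize all attainable entrainment profiles. This gives the exact optimum and a waveform that attains it (Theorem 2).
3. For every nonconstant $C^2$ PRC, in the same limit, swept envelopes are optimal within an explicit factor (Theorem 3).

When $H$ is sinusoidal in the phase, the equation can be linearized, and its locking intervals become the spectral gaps of a Zakharov–Shabat operator. In that case Theorem 1 reduces to known trace and gap estimates, which have a better constant for the widths; see Korotyaev and Kargaev [10]. A general $H$ has no such linearization, and we know of no earlier bound of this kind for it. The proof of Theorem 2 borrows Zener's solution of a linear sweep [11] and the Dirichlet integral method of Ref. [10]. It also borrows Dubinin's dissymmetrization [12], which Haliste [13] used to maximize the capacity of a union of arcs.

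Section II formulates the problem, and Sec. III proves the energy bound. The optimal waveform is obtained in Sec. IV and applied to model oscillators in Sec. V. Section VI concludes.

## II. Phase reduction for envelopes with a long period

Let the first variable of a limit cycle oscillator $d\mathbf x/dt'=\mathbf f(\mathbf x)$ be driven by $K\psi\,\varphi(\omega t')$. Here $\varphi$ is a zero-mean carrier and $\psi\in[0,1]$ is the envelope. Choose a reference frequency $\Omega$, put $s=\Omega t'$, and let $\phi$ be the phase of the oscillator relative to $s$. To leading order [5,6],

$$\frac{d\phi}{ds}=\epsilon\,[\delta+Z(\phi+s)U(s)],\qquad U=\psi^2. \tag{1}$$

The small parameter is $\epsilon=\langle\Phi^2\rangle K^2/(2\omega^2)$, where $\Phi$ is the zero-mean antiderivative of $\varphi$. Angle brackets denote the mean over all arguments. The natural frequency is $\Omega(1+\epsilon\delta)$. The effective PRC $Z$ is the scalar product of the infinitesimal PRC with $\partial^2\mathbf f/\partial x_1^2$. We take Eq. (1) as our model, with a $2\pi$-periodic $Z\in C^2$ common to all oscillators.

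In Ref. [6], $U$ has period $2\pi$. We allow the period $T/\epsilon\in2\pi\mathbb N$. In the slow time $t=\epsilon s$, averaging gives

$$\dot\phi=\delta+H(\phi,t), \tag{2}$$

$$H(\phi,t)=\frac1{2\pi}\int_0^{2\pi}Z(\phi+s)\,u(s,t)\,ds. \tag{3}$$

The function $u$ is the squared envelope near the slow time $t$, and we call it the envelope for short. It is *admissible* if it is measurable, $2\pi$-periodic in $s$, $T$-periodic in $t$, and

$$0\le u\le1,\qquad\langle u\rangle=p.$$

These are the amplitude and power constraints of Ref. [6]. Throughout, $0<p<1$.

Let $r=n/q$ be in lowest terms, with $q\ge1$. An *$r$-orbit* is a solution with $\phi(t+qT)=\phi(t)+2\pi n$, viewed as a closed curve on the $(\phi,t)$ torus. The advance of a solution over the time $qT$ has a positive derivative in $\delta$ and takes every real value. Hence there is exactly one detuning

$$\delta=a_r(\phi,t)$$

for which the solution through $(\phi,t)$ is an $r$-orbit. By the implicit function theorem, $a_r$ and $\partial_\phi a_r$ are continuous on the torus.

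The range of $a_r$ is the locking interval $I_r$, of width $W_r\ge0$. All solutions with the same $\delta$ have the same mean velocity, which is nondecreasing in $\delta$. The intervals are therefore disjoint and ordered by $r$. Integrating Eq. (2) gives

$$|\delta-2\pi r/T|\le\sup|H|\qquad\text{for }\delta\in I_r. \tag{4}$$

We call an oscillator *entrained* if $\delta\in I_n$ for an integer $n$. Its period map then has a fixed point on the circle, so every solution approaches a response with the period of the stimulus. Oscillators with different $n$ lock to different harmonics of the repetition frequency.

Let the detunings be $\delta=w\xi$, where $\xi$ has a probability density $g$. Write $\mathbf 1_w(\xi)$ for the indicator of entrainment. The optimal entrained fraction is

$$F(w,T)=\sup_u\int g(\xi)\,\mathbf 1_w(\xi)\,d\xi. \tag{5}$$

The form (3) excludes no envelope. To see this, divide the slow time into cells of length $2\pi\epsilon$. Given $U$, let $u(\cdot,t)$ on the $j$th cell be the $j$th cycle of $U$. Given $u$, let the $j$th cycle of $U$ be the mean of $u$ over that cell. Both operations preserve the constraints.

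For bounded $\delta$, Eqs. (1) and (2) then advance a given phase over one cell by amounts that differ by $O(\epsilon^2)$. Their period maps differ by $O(\epsilon)$, uniformly in the envelope. So do the ends of each $I_n$, since the $\delta$-derivatives of these maps are uniformly bounded below. Thus $F(w,T)$ is the limit, as $\epsilon\to0$, of the optimum for Eq. (1) over all envelopes of period $T/\epsilon$ and power $p$.

## III. Energy bound for the locking intervals

In this section $H$ need not be small or have the form (3). The multiplier of an $r$-orbit is $\mu=\exp\int_0^{qT}H_\phi\,dt$, where the integral is taken along the orbit.

**Theorem 1.** *Let $H$ be measurable, $T$-periodic in $t$, and $2\pi$-periodic and $C^2$ in $\phi$, with $H$, $H_\phi$ and $H_{\phi\phi}$ bounded. Then*

$$\int_{\mathbb R}\ \sum_{\text{periodic orbits at }\delta}|\ln\mu|\ d\delta\ \le\ \int_0^T\!\!\int_0^{2\pi}H_\phi^2\,d\phi\,dt \tag{6}$$

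*and*

$$\sum_{n/q\in\mathbb Q}q^2W_{n/q}^2\le\pi^2\langle H_\phi^2\rangle. \tag{7}$$

*Both constants are optimal.*

*Proof.* We show that the functions $-\partial_\phi a_r$ are mutually orthogonal components of $H_\phi$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(d\phi\,dt)$ on the torus.

Fix $r=n/q$, and put $a=a_r$ and $A(x)=a(x,0)$. Let $\phi(t;x)$ be the $r$-orbit that starts at $x$. Its detuning is $A(x)$. The map $x\mapsto\phi(t;x)$ has a $C^1$ inverse, obtained by following the $r$-orbit through a point back to time zero. Hence $J=\partial_x\phi$ is positive, and it has period $qT$.

Differentiating Eq. (2) and the identity $a(\phi(t;x),t)=A(x)$ in $x$ gives

$$\dot J=A'+H_\phi J,\qquad a_\phi=A'/J.$$

Thus $\frac{d}{dt}\ln J=a_\phi+H_\phi$. Integrating over the orbit,

$$\ln\mu(x)=\int_0^{qT}H_\phi\,dt=-\int_0^{qT}a_\phi\,dt=-A'(x)\int_0^{qT}\frac{dt}{J}. \tag{8}$$

The coordinates $(x,t)\in[0,2\pi)\times[0,qT)$ cover the torus $q$ times, and $a_\phi\,d\phi=A'\,dx$ at fixed $t$. So, for every bounded measurable $G$,

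$$(a_\phi,G)=\frac1q\int_0^{2\pi}A'(x)\int_0^{qT}G(\phi(t;x),t)\,dt\,dx. \tag{9}$$

Take $G=H_\phi$ and $G=a_\phi$ in Eq. (9), and use Eq. (8). This gives

$$-(a_\phi,H_\phi)=\|a_\phi\|^2=\frac1q\int_0^{2\pi}|A'|\,|\ln\mu|\,dx=\int_{I_r}\sum_{r\text{-orbits at }\delta}|\ln\mu|\,d\delta. \tag{10}$$

The last step is the change of variable $\delta=A(x)$. Each orbit meets the circle $t=0$ in $q$ points.

Now let $b=a_{r'}$ with $r'\ne r$. Compare $\phi(\cdot;x)$ with the $r'$-orbit through the point $(\phi(t;x),t)$. Their detunings are $A$ and $b$, so after a time $h$ they are separated by $(A-b)h+O(h^2)$. The function $b$ is constant along the second orbit. Along the first one, therefore,

$$\frac{d}{dt}\,b(\phi(t;x),t)=(A-b)\,b_\phi.$$

Since $I_r$ and $I_{r'}$ are disjoint, $A-b$ never vanishes, and

$$b_\phi=-\frac{d}{dt}\ln|b-A|.$$

This has zero integral over the closed orbit. Equation (9) then gives $(a_\phi,b_\phi)=0$.

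Orthogonality and Eq. (10) show that, for any finite set of rationals,

$$0\le\Big\|H_\phi+\sum_r\partial_\phi a_r\Big\|^2=\|H_\phi\|^2-\sum_r\|\partial_\phi a_r\|^2. \tag{11}$$

Equations (10) and (11) prove Eq. (6).

To obtain Eq. (7), suppose that $W_r>0$. An $r$-orbit on which $a$ is maximal cuts each circle $t=\text{const}$ into $q$ arcs. The $r$-orbits do not cross, and one period permutes these arcs transitively. An orbit on which $a$ is minimal therefore visits every arc. Hence $\int_0^{2\pi}|a_\phi|\,d\phi\ge2qW_r$, and the Cauchy–Schwarz inequality gives

$$\|a_\phi\|^2\ge\frac{2T}{\pi}q^2W_r^2.$$

Summing over $r$ and using Eq. (11) proves Eq. (7).

If $H$ does not depend on $t$, then $a_0=-H$, and Eq. (6) is an equality. Smoothed triangular waves $H(\phi)$ approach equality in Eq. (7). ∎

For $\dot\phi=\delta+Z(\phi)U(t)$ with any bounded periodic input, the right side of Eq. (7) is $\pi^2\langle Z'^2\rangle\langle U^2\rangle$. For an overdamped Josephson junction, $\dot\phi=\delta+U(t)-I_s(\phi)$, it is $\pi^2\langle I_s'^2\rangle$. All Shapiro steps thus share a bound that does not depend on the drive.

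The theorem also limits phase resetting by a stimulus that is applied only once.

**Corollary.** *Let $H$ have the regularity required in Theorem 1 and act for $0\le t\le T$ on uniformly distributed phases. Let $S(\delta)$ be the relative entropy of the final phase distribution with respect to the uniform one. Then $\int S\,d\delta\le\|H_\phi\|^2$.*

*Proof.* If $P$ is the time-$T$ map, then $S=-\langle\ln P'\rangle$. Append a unit time interval on which $H$ equals a constant $\beta$, and repeat periodically. The new period map is $P+\delta+\beta$, and $\|H_\phi\|$ is unchanged.

Keep only the fixed points in Eq. (6), and average over $\beta\in[0,2\pi]$. The change of variable $\beta=x-P(x)-\delta \pmod{2\pi}$ turns the integrand into $\langle(P'-1)\ln P'\rangle$. This is at least $S$, because $\langle P'\ln P'\rangle\ge0$ by Jensen's inequality. ∎

## IV. Optimal waveform

We return to Eq. (3) and take the broadband limit

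$$w\to\infty,\qquad T=\lambda w,\qquad\lambda>0\text{ fixed}.$$

For a stationary envelope only $I_0$ has positive width, so its entrained fraction tends to zero.

A *profile* is a measurable function $f:\mathbb R\to[0,1]$. We write $\mathbf 1_w\rightharpoonup f$ for weak-* convergence in $L^\infty$. Then $f(\xi)$ is the local entrained fraction near $\xi$. Every sequence of indicators has a convergent subsequence.

Define the convex function

$$\Gamma(f)=-\ln\cos\frac{\pi f}{2},\qquad\Gamma(1)=\infty.$$

Let $\mathcal F_g(E)$ be the maximum of $\int gf\,d\xi$ over profiles with $\int\Gamma(f)\,d\xi\le E$. The maximizer is

$$f^*=\frac2\pi\arctan(\eta g),\qquad\text{where}\quad\frac12\int\ln(1+\eta^2g^2)\,d\xi=E. \tag{12}$$

Indeed, $f^*$ maximizes $gf-2\Gamma(f)/(\pi\eta)$ pointwise, and the second equation says that $\int\Gamma(f^*)=E$. That equation has a unique solution $\eta>0$ for each $E>0$. Equation (12) is an analogue of Shannon's water-filling rule [14]. It gives $\mathcal F_g(E)\to1$ as $E\to\infty$.

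Let $d_*\approx0.371$ be the root of $\tan\pi d=2\pi d$ in $(0,1/2)$. It maximizes $\sin^2(\pi d)/d$. The least concave majorant of $\sin^2\pi p$ on $[0,1]$ is

$$m(p)=\begin{cases}(p/d_*)\sin^2\pi d_*,&p\le d_*,\\ \sin^2\pi p,&d_*\le p\le1-d_*,\\ m(1-p),&p\ge1-d_*.\end{cases}$$

**Theorem 2.** *Let $Z(\theta)=Z_0+\zeta\cos(\theta+\theta_0)$ with $\zeta>0$, and put $E=\lambda\zeta^2m(p)/(4\pi)$. A profile $f$ is the broadband limit of $\mathbf 1_w$ for some sequence of admissible envelopes if and only if*

$$-\int_{\mathbb R}\ln\cos\frac{\pi f(\xi)}2\,d\xi\le E. \tag{13}$$

*Every such profile is attained, as $w\to\infty$, by frequency-swept envelopes that take only the values 0 and 1. For every probability density $g$,*

$$\lim_{w\to\infty}F(w,\lambda w)=\mathcal F_g(E)=\frac2\pi\int g\arctan(\eta g)\,d\xi.$$

*If $g$ is uniform on an interval of unit length, the limit is $(2/\pi)\arccos e^{-E}$.*

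For a general PRC, write $Z=Z_0+\sum_{k\ge1}\zeta_k\cos(k\theta+\theta_k)$ with $\zeta_k\ge0$. Put

$$\zeta_-=\max_k\zeta_k,\qquad\zeta_+=\max_kk\zeta_k.$$

**Theorem 3.** *Let $Z\in C^2$ be nonconstant, and put $E_0=\pi\lambda p(1-p)\zeta_-^2/32$. For every probability density $g$,*

$$\mathcal F_g(E_0)\le\liminf_{w\to\infty}F(w,\lambda w)\le\limsup_{w\to\infty}F(w,\lambda w)\le\frac73\,\frac{\zeta_+}{\zeta_-}\,\mathcal F_g(E_0).$$

The factor between the bounds does not depend on the power, the period or the frequency density. At any fixed power, an arbitrarily large part of the population can be entrained by taking $\lambda$ large.

### A. Swept envelopes

The equation $\dot\phi=\nu+\operatorname{Re}(ce^{i\phi})$ is solved by $e^{i\phi}=Y_1/Y_2$, where

$$\dot Y=\frac i2\begin{pmatrix}\nu&\bar c\\-c&-\nu\end{pmatrix}Y. \tag{14}$$

For real $\nu$, its propagators $M$ satisfy $M_{22}=\bar M_{11}$, $M_{21}=\bar M_{12}$ and $\det M=1$. The period map is therefore a Möbius map of the circle. It has a fixed point on the circle exactly when $\Delta=\frac12\operatorname{tr}M$ satisfies $|\Delta|\ge1$.

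**Lemma 1.** *Fix $c_0>0$, $0<\rho\le1$ and real constants $h_1,h_2$. Let*

$$H=\begin{cases}h_1+c_0\cos(\phi-\gamma(t)),&0\le t<\rho T,\\ h_2,&\rho T\le t<T.\end{cases}$$

*If $\int\Gamma(f)\le E_1:=\pi\lambda\rho c_0^2/4$, then there are phases $\gamma=\gamma_w$ for which $\mathbf 1_w\rightharpoonup f$. The frequency $\dot\gamma$ is increasing and piecewise linear, possibly with jumps.*

*Proof.* First suppose that $f$ equals constants $f_j\in(0,1)$ on finitely many disjoint intervals $B_j$ of lengths $l_j$, and vanishes elsewhere. Suppose also that $\sum_jl_j\Gamma(f_j)=E_1$.

Let $\dot\gamma$ pass through the intervals $wB_j$ in increasing order, at the rates

$$\alpha_j=\frac{\pi c_0^2}{4\Gamma(f_j)}. \tag{15}$$

This takes the time $\sum_jwl_j/\alpha_j=\rho T$. During the sweep, the variable $\phi-\gamma$ is described by Eq. (14), with $c=c_0$ and the decreasing function $\nu=\delta+h_1-\dot\gamma$.

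Fix a large $R$. Let $\xi$ range over a compact interval inside $B_j$, and let $w$ be large. We treat the nonresonant and resonant times separately.

*Nonresonant times, $|\nu|\ge R$.* The matrix in Eq. (14) is diagonalized by

$$\begin{pmatrix}\cosh\vartheta&-\sinh\vartheta\\-\sinh\vartheta&\cosh\vartheta\end{pmatrix},\qquad\tanh2\vartheta=\frac{c_0}{\nu}.$$

Its eigenvalues are $\pm i\tilde\nu/2$, with $\tilde\nu=\operatorname{sgn}(\nu)\sqrt{\nu^2-c_0^2}$. On each of the two nonresonant stretches, $\vartheta$ is monotone. Its size and total variation, including jumps, are $O(1/R)$. By Gronwall's inequality, the propagator is within $O(1/R)$ of the diagonal matrix with entries $\exp(\pm\frac i2\int\tilde\nu\,dt)$, uniformly in $w$.

*Resonant times, $|\nu|\le R$.* After a time shift, $\nu=-\alpha_jt$. The propagator $M^R$ of this stretch does not depend on $\delta$ or $w$. Put

$$X=e^{i\pi/4}\sqrt{\alpha_j}\,t,\qquad\kappa=\frac{ic_0^2}{4\alpha_j}.$$

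The parabolic cylinder functions obey $D_\kappa'+\frac X2D_\kappa=\kappa D_{\kappa-1}$ and $D_{\kappa-1}'-\frac X2D_{\kappa-1}=-D_\kappa$. Thus Eq. (14) has the solution

$$Y_1=D_\kappa(X),\qquad Y_2=\frac{ic_0e^{-i\pi/4}}{2\sqrt{\alpha_j}}\,D_{\kappa-1}(X).$$

On the rays $\arg X=\pi/4$ and $\arg X=-3\pi/4$, one has $D_\kappa=X^\kappa e^{-X^2/4}+O(1/|X|)$. On the first ray, $D_{\kappa-1}=O(1/|X|)$ [15]. Hence $Y_2(+\infty)=0$ and $|Y_1(-\infty)|/|Y_1(+\infty)|=e^{\pi|\kappa|}$.

The values at the two ends of the stretch are related by $Y_1^-=\overline{M^R_{11}}\,Y_1^+-M^R_{12}Y_2^+$. Since $|M^R_{12}|<|M^R_{11}|$, it follows that

$$|M^R_{11}|\to e^{\pi|\kappa|}=e^{\Gamma(f_j)}\qquad\text{as }R\to\infty.$$

*The whole period.* The pause and the changes of variable between $\phi$ and $\phi-\gamma$ are rotations. Multiplying all the propagators gives

$$\Delta=|M^R_{11}|\cos\Theta(\delta)+O(1/R),$$

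$$\Theta=\frac12\int_{|\nu|\ge R}\tilde\nu\,dt+\frac12(1-\rho)T\delta+\text{const}.$$

Here $\partial_\delta\tilde\nu=1+O(\nu^{-2})$, and the integral of $\nu^{-2}$ over the nonresonant times is bounded. The omitted resonant stretch and its moving ends contribute $O(R)$ to $\Theta'$. Hence $\Theta'=T/2+O(R)$, and $\Theta$ becomes equidistributed modulo $2\pi$ over the chosen interval.

Let $w\to\infty$ and then $R\to\infty$. The fraction with $|\Delta|\ge1$ tends to $(2/\pi)\arccos e^{-\Gamma(f_j)}=f_j$. Away from the intervals $B_j$ there is no resonant stretch, so $|M^R_{11}|$ is replaced by 1 and the fraction tends to zero. This proves $\mathbf 1_w\rightharpoonup f$.

For a general $f$, take its averages over the dyadic intervals of length $2^{-N}$ in $[-N,N]$. By Jensen's inequality, these use at most the budget $E_1$. Spend any remainder on $[N,N+1]$. The resulting step profiles converge weak-* to $f$. A diagonal argument finishes the proof, since the weak-* topology is metrizable on profiles. ∎

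### B. The case of the sinusoidal effective PRC

We now prove Theorem 2. A shift of $\phi$ allows us to take $\theta_0=0$.

*Attainability.* During the fraction $\rho$ of each period, use

$$u(s,t)=\begin{cases}1,&\cos(s+\gamma(t))>\cos\pi d,\\0,&\text{otherwise}.\end{cases} \tag{16}$$

This gives $H=Z_0d+c_0\cos(\phi-\gamma)$ with $c_0=\zeta\sin(\pi d)/\pi$. Choose the duty cycle $d$ and the pause as follows.

| Power | $d$ | $\rho$ | $u$ during the pause |
|---|---|---|---|
| $p<d_*$ | $d_*$ | $p/d_*$ | 0 |
| $d_*\le p\le1-d_*$ | $p$ | 1 | no pause |
| $p>1-d_*$ | $1-d_*$ | $(1-p)/d_*$ | 1 |

In each case $\langle u\rangle=p$ and $\rho\sin^2\pi d=m(p)$, so $E_1=E$. Lemma 1 attains every profile that satisfies Eq. (13).

*Necessity.* Take any sequence of admissible envelopes with $\mathbf 1_w\rightharpoonup f$. We proceed in four steps.

**Step 1: the energy budget.** Let $d(t)$ be the mean of $u$ over $s$. Then

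$$H=Z_0d(t)+\operatorname{Re}[c(t)e^{i\phi}],\qquad|c(t)|\le\frac\zeta\pi\sin\pi d(t).$$

The inequality holds because, at a given mean, the integral of $u$ against a cosine is largest when $u$ is the indicator of an arc around the maximum. Jensen's inequality gives $\langle|c|^2\rangle\le\zeta^2m(p)/\pi^2$.

Subtract the periodic function $Z_0\int_0^t(d-p)\,dt$ from $\phi$, and absorb $Z_0p$ into $\delta$. This changes neither $|c|$ nor the limit $f$. We may thus assume $H=\operatorname{Re}(ce^{i\phi})$ and use Eq. (14) with $\nu=\delta$.

Regard $\Delta$ as an entire function of $z=x+iy=\delta T/2$, and define

$$\ell(z)=\ln\big|\Delta+\sqrt{\Delta^2-1}\big|\ge0.$$

In the interior of $I_n$, the displacement over one period minus $2\pi n$ takes both signs, so the Möbius map is hyperbolic. There $\ell>0$, and the two periodic orbits have multipliers $e^{\pm2\ell}$. On the rest $\Sigma$ of the real axis, $\ell=0$.

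Equation (6) gives $4\int\ell\,d\delta\le\pi T\langle|c|^2\rangle$. Put $L=wT/2$, so that $x=L\xi$. Then

$$\int_{\mathbb R}\ell(x)\,dx\le LE. \tag{17}$$

**Step 2: a variational inequality.** For complex $\delta$, Eq. (14) gives

$$\frac d{dt}\big(|Y_1|^2-|Y_2|^2\big)=-\operatorname{Im}\delta\,\big(|Y_1|^2+|Y_2|^2\big).$$

So $M$ has no eigenvalue of modulus one when $y\ne0$. Consequently $\ell$ is continuous, even in $y$, and harmonic off $\Sigma$.

We use the standard asymptotics $\Delta(z)=\cos z+o(e^{|y|})$ as $|z|\to\infty$, valid for each fixed bounded $c$ (see Ref. [10], Sec. 1). It shows that $v=\ell-y$ tends to zero at infinity in the closed upper half-plane. By the maximum principle, $v\ge0$. Also $\partial_yv=-1$ on $\mathbb R\setminus\Sigma$.

Write $\mathcal D[V]=\iint_{y>0}|\nabla V|^2$. Let $V\ge0$ be continuous on the closed half-plane, with $\mathcal D[V]<\infty$. Suppose that $V$ has compact support, vanishes on $\Sigma$, and is locally Lipschitz where it is positive. For $V_\varepsilon=\max(V-\varepsilon,0)$, Green's formula gives

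$$\iint_{y>0}\nabla v\cdot\nabla V_\varepsilon=\int V_\varepsilon(x)\,dx.$$

The same formula holds with $\max(v-\varepsilon,0)$ as the test function. As $\varepsilon\to0$, this yields $\mathcal D[v]\le\int\ell\,dx$. Expanding $\mathcal D[v-V]\ge0$, we obtain

$$\int\ell\,dx\ge2\int V(x)\,dx-\mathcal D[V]. \tag{18}$$

**Step 3: comparison with equally spaced intervals.** Fix $0<f'<1$, and put $\beta=\pi f'/2$ and $\Gamma'=\Gamma(f')$. Define $V_*$ in the same way as $v$, but with $\Delta$ replaced by $\cos z/\cos\beta$.

The function $V_*$ is bounded, nonnegative and harmonic for $y>0$. It is even and $\pi$-periodic in $x$, and it tends exponentially to $\Gamma'$ as $y\to\infty$. On the real axis, it vanishes on $[\beta,\pi/2]$ and has $\partial_yV_*=-1$ on $[0,\beta)$. Its mean over $x$ is independent of $y$. Together with Green's formula, these facts give

$$\frac2\pi\int_0^{\pi/2}V_*(x)\,dx=\frac2\pi\int_0^\infty\!\!\int_0^{\pi/2}|\nabla V_*|^2\,dx\,dy=\Gamma'. \tag{19}$$

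We transplant $V_*$ to the actual locking intervals. Let $B$ be a $\xi$-interval of length $l$ on which the mean of $f$ exceeds $f'$. Trim the $x$-interval $LB$ to an interval $B'$ that runs from the left end of some $I_n$ to the left end of $I_{n+N}$. By Eq. (4), this can be done with

$$|B'|=Ll+O(T)=\pi N+O(T).$$

Note that $T=o(L)$. For large $w$, we can shrink the locking intervals in $B'$ to obtain a union $G$ of at most $N$ open intervals with $|G|=f'|B'|$.

Let $e(x)$ be the distance from $x$ to the endpoints of $G$. Let $h_+(r)$ and $h_-(r)$ be the measures of the set $\{e\le r\}$ within $G$ and within $B'\setminus G$, respectively. Both functions vanish at zero and have Lipschitz constant at most $2N$. Define

$$\sigma(x)=\begin{cases}\beta-\dfrac{\pi}{2|B'|}h_+(e(x)),&x\in G,\\[2mm]\beta+\dfrac{\pi}{2|B'|}h_-(e(x)),&x\in B'\setminus G.\end{cases}$$

This function has three properties.

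- It has Lipschitz constant at most $\pi N/|B'|=1+o(1)$.
- It satisfies $\sigma\ge\beta$ outside $G$.
- It maps the uniform distribution on $B'$ to the uniform distribution on $[0,\pi/2]$, because $h_\pm$ are the continuous distribution functions of $e$ on the two sets.

Thus $V_*(\sigma(x)+iy)$ vanishes on $\Sigma\cap B'$. By Eq. (19), its integral over $B'$ is $\Gamma'|B'|$. Its Dirichlet integral over the half-strip above $B'$ is at most $(1+o(1))\Gamma'|B'|$.

Multiply it by a cutoff with values in $[0,1]$, obtained by rescaling a fixed smooth function by $|B'|$. Choose the cutoff to have compact support over the interior of $B'$, and to equal 1 on all but a fraction $\varepsilon$ of $B'$. The Dirichlet integral of the cutoff is independent of the scale, and $V_*$ is bounded. The product $V$ is therefore allowed in Eq. (18), and

$$2\int V\,dx-\mathcal D[V]\ge Ll\,[\Gamma(f')-O(\varepsilon)-o(1)]. \tag{20}$$

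**Step 4: conclusion.** Take finitely many disjoint intervals $B_j$ of lengths $l_j$, and let $f_j$ be the mean of $f$ on $B_j$. For each $f_j>0$, construct the test function of Step 3 with some $f'_j<f_j$. These functions have disjoint supports. Insert their sum in Eq. (18), and use Eqs. (17) and (20). Letting $w\to\infty$, then $\varepsilon\to0$, then $f_j'\to f_j$, gives

$$\sum_jl_j\Gamma(f_j)\le E.$$

Dyadic averages of $f$ converge to $f$ almost everywhere, so Fatou's lemma proves Eq. (13).

Finally, take envelopes that approach $\limsup F$. Along a subsequence their indicators converge to a profile that satisfies Eq. (13), so $\limsup F\le\mathcal F_g(E)$. The profile $f^*$ is attainable, so $\liminf F\ge\mathcal F_g(E)$. For a uniform density, $f^*$ is constant on the unit interval and $\Gamma(f^*)=E$. ∎

Counting subharmonic responses would not change Theorem 2. If a Möbius period map has a cycle of length $q>1$ on the circle, then all its points are periodic. Hence $a_{n/q}$ is constant and $W_{n/q}=0$.

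### C. The case of an arbitrary effective PRC

We now prove Theorem 3.

*Lower bound.* Choose $k$ with $\zeta_k=\zeta_-$, and use an envelope of period $T/k$. During the fraction $\rho=2\min(p,1-p)$ of this period, put

$$u=\tfrac12\big[1+\cos(ks+\theta_k+\gamma)\big].$$

During the pause, put $u=0$ if $p<1/2$ and $u=1$ if $p>1/2$. Then $\langle u\rangle=p$.

In the variables $k\phi$ and $kt$, Eq. (2) is the equation of Lemma 1, with period $T$ and $c_0=\zeta_-/4$. If $k\phi$ advances by $2\pi n$ in each time $T/k$, then $\phi$ advances by $2\pi n$ in the time $T$. Entrainment in the new variables therefore implies entrainment in the original ones. Since $E_1\ge E_0$, Lemma 1 gives the lower bound.

*Upper bound.* Parseval's identity applied to Eq. (3) gives

$$\langle H_\phi^2\rangle\le\frac{\zeta_+^2}4\big(\langle u^2\rangle-p^2\big)\le\frac{\zeta_+^2}4\,p(1-p). \tag{21}$$

Suppose that $\mathbf 1_w\rightharpoonup f$, and take $B_j$, $l_j$ and $f_j$ as in Step 4. By Eq. (4), at most $N_j=wl_jT/(2\pi)+O(T)$ of the intervals $I_n$ meet $wB_j$. The Cauchy–Schwarz inequality gives

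$$\sum_j\frac1{N_j}\Big(\sum_n|I_n\cap wB_j|\Big)^2\le\sum_{j,n}|I_n\cap wB_j|^2\le\sum_nW_n^2.$$

The left side tends to $(2\pi/\lambda)\sum_jl_jf_j^2$. Apply Eqs. (7) and (21) to the right side, and refine the partition. This gives

$$\int f^2\,d\xi\le\frac\pi8\lambda p(1-p)\zeta_+^2=4E_0\,\frac{\zeta_+^2}{\zeta_-^2}.$$

Put $C=7\zeta_+/(3\zeta_-)$, so that $f/C\le3/7$. The ratio $\Gamma(x)/x^2$ is increasing, and $\Gamma(3/7)=0.246\ldots<1/4$. Hence

$$\int\Gamma(f/C)\,d\xi\le\frac14\,\frac{\zeta_-^2}{\zeta_+^2}\int f^2\,d\xi\le E_0.$$

Therefore $\int gf\le C\mathcal F_g(E_0)$. Passing to a subsequence, as in Step 4, completes the proof. ∎

## V. Application to model oscillators

The quadratic integrate-and-fire neuron $\dot v=v^2+1$ has the effective PRC $Z=1-\cos\theta$, so Theorem 2 applies with $\zeta=1$. Take $p=1/2$ and a uniform population of width $w$. The best stationary envelope entrains at most the fraction $2/(\pi w)$. With the same power and peak amplitude, a linear sweep entrains the limiting fraction

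$$\frac2\pi\arccos e^{-T/(4\pi w)}.$$

In the broadband limit, the smallest ratios $T/w$ that allow 50%, 90% and 99% entrainment are approximately 4.36, 23.3 and 52.2.

The Stuart–Landau oscillator has $Z=2\sin2\theta$ [6]. The variables $2\phi$ and $2t$ reduce it to the sinusoidal case, with $\zeta=2$ and period $2T$. If responses of period $2T$ are counted as entrained, Theorem 2 holds with $E=2\lambda m(p)/\pi$.

For the FitzHugh–Nagumo neuron, $Z=-2vz_1$, where $v$ is the membrane potential and $z_1$ is the corresponding component of the infinitesimal PRC [6]. Both factors are analytic. The factor $z_1$ does not vanish identically, since the adjoint equation would then force the whole PRC to vanish. On a spiking cycle where $v$ changes sign, $Z$ therefore has a zero without being identically zero. It is nonconstant, and Theorem 3 applies.

## VI. Conclusions

The locking intervals of a periodically forced phase equation with bounded $C^2$ phase dependence correspond to orthogonal components of $H_\phi$. This gives one energy bound for all of them, at any forcing strength.

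For weakly forced broadband populations with a sinusoidal PRC, entraining a local fraction $f$ costs exactly $-\ln\cos(\pi f/2)$ per unit bandwidth. The optimum is attained by a swept bang-bang envelope. At low power this envelope keeps the duty cycle near 0.371 and saves power by pausing. At high power it is the inversion of a low-power envelope. For other nonconstant $C^2$ PRCs, sweeping is optimal within the factor $7\zeta_+/(3\zeta_-)$, and the exact value remains open.

Theorems 2 and 3 concern uncoupled oscillators with a common PRC, and they take $\epsilon\to0$ before $w\to\infty$. The entrained oscillators all repeat with the period of the stimulus, but they do not share one firing frequency.

## References

[1] P. A. Tass, Biol. Cybern. **89**, 81 (2003).

[2] T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss, Phys. Rev. Lett. **105**, 088301 (2010).

[3] H.-A. Tanaka, Physica D **288**, 1 (2014).

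[4] A. Zlotnik and J.-S. Li, SIAM J. Appl. Dyn. Syst. **13**, 1654 (2014).

[5] K. Pyragas and V. Novičenko, Phys. Rev. E **92**, 012910 (2015).

[6] V. Novičenko and I. Ratas, *Optimal waveform for the entrainment of oscillators perturbed by an amplitude-modulated high-frequency force*, arXiv:1609.05762.

[7] P. Gandhi, E. Knobloch, and C. Beaume, Phys. Rev. E **92**, 062914 (2015).

[8] B. Lingnau *et al.*, *Devil's staircases in continuous systems with modulated forcing*, arXiv:1905.01122.

[9] J. Fajans and L. Friedland, Am. J. Phys. **69**, 1096 (2001).

[10] E. Korotyaev and P. Kargaev, *Estimates for periodic Zakharov–Shabat operators*, arXiv:0803.2200.

[11] C. Zener, Proc. R. Soc. London A **137**, 696 (1932).

[12] V. N. Dubinin, Russ. Math. Surv. **49**(1), 1 (1994).

[13] K. Haliste, Ark. Mat. **27**, 97 (1989).

[14] C. E. Shannon, Proc. IRE **37**, 10 (1949).

[15] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. (Cambridge University Press, 1927), Secs. 16.5–16.61.
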